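\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\title{Reducing Sudoku to the Hamiltonian cycle problem\\ without losing the easy deductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Haythorpe reduced generalised Sudoku with $N$ symbols to the Hamiltonian cycle problem by means of a fixed graph with $O(N^3)$ edges, from which each clue removes some edges. We ask how small such a graph can be if it is to preserve the simplest Sudoku deductions, known as singles. A graph with $O(N^3)$ edges is given on which two standard graph reduction rules find every single of every solvable puzzle. Every encoding with this property is shown to have $\Omega(N^3)$ edges, and $\Omega(N^3/\log N)$ edges are needed even if the two rules are replaced by the whole subtour relaxation. Haythorpe's reduction heuristic uses only one of the two rules. For that heuristic to solve every puzzle that can be solved by singles, the graph must have at least $2^{N^{\delta}}$ vertices, for a constant $\delta>0$ and all large $N$. The lower bounds use no complexity assumptions.
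\end{abstract}

\section{Introduction}\label{sec-intro}

An instance of the {\em generalised Sudoku problem} is an $N\times N$ grid, where $N=n^2$, divided into $N$ {\em blocks} of size $n\times n$. Some cells contain {\em clues}, and the others must be filled so that each of $N$ symbols occurs once in every row, column and block. The problem is NP-complete \cite{yato}, but many puzzles yield to two elementary deductions. A {\em naked single} is a cell that has only one possible symbol. A {\em hidden single} is a symbol that has only one possible cell in some row, column or block.

The {\em Hamiltonian cycle problem} (HCP) asks whether a graph has a simple cycle through all of its vertices. Haythorpe \cite{hay} converted Sudoku to HCP using a sparse ``blank'' graph with $O(N^3)$ vertices, from which each clue removes a prescribed set of edges. He then shrank the graph with a heuristic based on vertices of degree 2, and suggested that better heuristics should exist. One of his two test instances was solved in the presolve phase of Concorde, which he took as a sign that the puzzle needs no guessing. This raises the converse question. If a puzzle needs no guessing, can we arrange that its graph needs none either, and how large must the graph then be?

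Correctness alone does not require cubic size. If the symbols are written in binary and the constraints are checked by sorting networks, standard reductions give a blank graph with $N^2(\log N)^{O(1)}$ edges. In this manuscript, we show that the position is different once singles have to be preserved. The following results concern encodings by a blank graph and edge removal, which are defined in Section \ref{sec-enc}.

\begin{enumerate}
\item Suppose Haythorpe's heuristic is supplemented by the usual rule against closing a short cycle. Then there is an encoding with $72N^3+8N^2$ edges on which it finds every single of every solvable puzzle (Theorem \ref{thm-upper}).
\item Any encoding on which this heuristic finds every naked single of every solvable puzzle has $\Omega(N^3)$ edges. If the subtour relaxation, on which branch-and-cut solvers are based, is used instead, then $\Omega(N^3/\log N)$ edges are still needed (Theorem \ref{thm-cubic}).
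\item Without the extra rule, no encoding of polynomial size suffices. If Haythorpe's heuristic, or even the linear program of all degree constraints, solves every puzzle that can be solved by singles, then the graph has $2^{N^{\Omega(1)}}$ vertices (Theorem \ref{thm-exp}).
\end{enumerate}

Earlier work on small reductions to HCP, such as \cite{ejov,filar}, is concerned with constructions, and we know of no previous lower bounds of the present kind for Sudoku. The closest work is that of Bessiere, Katsirelos, Narodytska and Walsh \cite{bknw}, who used monotone circuits to show that unit propagation on a formula of polynomial size cannot make all the deductions implied by an all-different constraint. Our third result follows their strategy, with circuit depth in place of circuit size. The second is related to the cubic lower bound for monotone Boolean matrix multiplication \cite{pratt,paterson,mg}, but it has to hold for linear programs, which can be far more powerful than monotone circuits \cite{op}. For this we use duality in the manner of Yannakakis \cite{yan}.

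\section{Encodings and deductions}\label{sec-enc}

A {\em placement} is a cell together with a symbol. A {\em puzzle} is any set of placements, called its clues, with at most one in each cell. There are $4N^2$ {\em constraints}, each of which is a set of $N$ placements: those in a given cell, or those of a given symbol in a given row, column or block. A {\em solution grid} contains exactly one placement from each constraint, and it {\em solves} the puzzles that it contains.

A placement is {\em open} for a puzzle if it shares no constraint with a clue. An open placement is a {\em single} if it is the only open placement in one of its constraints, and it is {\em naked} if that constraint is its cell. Every solution of a puzzle contains all of its singles. A solvable puzzle is {\em easy} if repeatedly adding singles completes it.

\begin{definition}
An {\em encoding} consists of a simple undirected graph $G=(V,E)$ and a set $F_c\subseteq E$ for each placement $c$, with the following property. For every puzzle $P$, the graph $G_P$ obtained by removing $F(P)=\bigcup_{c\in P}F_c$ from $G$ is Hamiltonian if and only if $P$ is solvable.
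\end{definition}

The sets $F_c$ may be large and may overlap, and they need not be efficiently computable. We will use the following consequence of the definition.
\begin{quote}
$(\ast)$ If $L$ is a solution grid and $c\notin L$, then every Hamiltonian cycle of $G_L$ uses an edge of $F_c$.
\end{quote}
Otherwise, overwriting one cell of $L$ by $c$ would give an unsolvable puzzle with a Hamiltonian graph.

We consider two classical rules for removing edges (see Rubin \cite{rubin}).

\begin{itemize}
\item {\em Rule A.} A vertex that is adjacent to two vertices of degree 2 loses all of its other edges.
\item {\em Rule B.} Suppose that a path of length at least 2 misses some vertex, and that its interior vertices all have degree 2. Then any edge joining its ends is removed.
\end{itemize}

The rules are applied until nothing changes. Neither removes an edge of a Hamiltonian cycle. Hence, in a Hamiltonian graph, a vertex of degree 2 keeps its edges, an available removal stays available, and the order of application does not matter. The heuristic of \cite{hay} consists of Rule A and the contraction of adjacent vertices of degree 2. Contraction only shortens paths of such vertices and enables no further removals, so we leave these paths uncontracted.

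We also consider two linear programs, with a variable $x_e$ for each edge. Write $x(F)=\sum_{e\in F}x_e$, and let $E(S)$ be the set of edges with both ends in $S$. The {\em degree relaxation} requires that $0\le x_e\le 1$ and that the edges at each vertex sum to 2. The {\em subtour relaxation} also requires
\begin{equation}\label{eq-subtour}
x(E(S))\le |S|-1\qquad\text{for all }\emptyset\ne S\subsetneq V.
\end{equation}
A relaxation is said to {\em remove} $e$ if $x_e=0$ at all of its feasible points. Both edges at a vertex of degree 2 have value 1. So, by induction, the degree relaxation removes everything that Rule A does, and the subtour relaxation removes everything that Rules A and B do.

Any of these methods is said to {\em find} the placement $c$ from $P$ if, when applied to $G_P$, it leaves no edge of $F_c$. It {\em solves} an easy puzzle if it finds every placement of the solution. In particular, a method solves the puzzle if it reduces $G_P$ to a cycle.

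\section{Conversion to HCP}\label{sec-conv}

We begin with the upper bound. The graph is a ring of {\em switches}, one for each constraint and one for each placement. A Hamiltonian cycle will cross each switch along one of several paths, called {\em wires}. The wires are coupled by the exclusive-or gadget of Garey, Johnson and Tarjan \cite{gjt}. The parts of the graph are as follows.

\begin{itemize}
\item {\em Terminals.} Each switch $h$ has two vertices $s_h$ and $t_h$. A path of length 2 joins $t_h$ to the first terminal of the next switch in the ring.
\item {\em Short wires.} For each constraint $h$ and each placement $c\in h$, there is a path from $s_h$ to $t_h$ with 4 interior vertices.
\item {\em Long wires.} For each placement $c$, there is a path from $s_c$ to $t_c$ with 16 interior vertices. There is also an edge $s_ct_c$, which counts as a wire of length 1.
\item {\em Rungs.} The interior of the long wire of $c$ is divided into four consecutive groups of 4 vertices, one for each short wire of $c$. If $y_1,\dots,y_4$ is a group and $z_1,\dots,z_4$ is the interior of its short wire, both in order, then $y_i$ is joined to $z_i$ by a path of length 2. These two wires are said to be {\em coupled}.
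\end{itemize}

The set $F_c$ consists of the first edge of the long wire of $c$. The graph has $51N^3+12N^2$ vertices and $72N^3+8N^2$ edges, so its average degree is less than 3.

\section{Detailed explanation}\label{sec-expl}

\begin{theorem}\label{thm-upper}
For the graph of Section \ref{sec-conv}, the Hamiltonian cycles of $G_P$ are in one-to-one correspondence with the solutions of $P$. Rules A and B find every single of every solvable puzzle, and they reduce the graph of every easy puzzle to a cycle.
\end{theorem}

\begin{proof}
A Hamiltonian cycle contains all rungs and all paths between switches, since their middle vertices have degree 2. It therefore uses exactly one wire edge at every other vertex. Number the edges of each wire from 1. The cycle uses either precisely the odd edges of a wire, in which case the wire is {\em on}, or precisely the even edges, in which case it is {\em off}. Every wire has odd length, and exactly one wire in each switch is on.

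Two coupled wires cannot both be on, since $y_2y_3$ and $z_2z_3$ would close a 6-cycle with two rungs. They cannot both be off, because of $y_1y_2$ and $z_1z_2$. So the four short wires of $c$ are on if its long wire is off, and are off otherwise. Hence the placements whose long wires are off form a solution grid.

Conversely, a solution grid determines a state for every wire, with one wire on in each switch and with coupled wires in opposite states. A wire that is on passes through each of its gadgets in the order $y_1,z_1,z_2,y_2,y_3,z_3,z_4,y_4$, or in this order with $y$ and $z$ exchanged, and so covers the whole gadget. The result is a Hamiltonian cycle. It avoids $F_c$ exactly when the grid contains $c$, which proves the first claim.

Now let $P$ be solvable, and consider the graph left by the two rules. Call a short or long wire {\em cut} if all of its odd edges are gone, and {\em fixed} if all of its even edges are gone.

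\begin{enumerate}
\item A wire that has lost an edge has lost all edges of the same parity. Indeed, an interior end of the lost edge has degree 2. The next interior vertex, if there is one, is adjacent to it and to the middle of a rung, so it loses its further wire edge by Rule A.
\item If a wire is fixed, the wires coupled to it are cut, and if it is cut, they are fixed. In either case its interior vertices have degree 2. Rule B then removes the edge of the other wire that would close one of the 6-cycles above, and (1) applies.
\item If a wire of switch $h$ is fixed, then every other wire of $h$ loses its first edge, by Rule A at $s_h$.
\item If all but one of the wires of a constraint $h$ are cut, the remaining wire is fixed. Here $s_h$ has degree 2, so Rule A removes the second edge of that wire.
\end{enumerate}

Suppose that the edge of $F_c$ is gone. Then the long wire of $c$ is cut and its short wires are fixed. Any other placement sharing a constraint with $c$ has one short wire cut by (3), and hence all four by (2). It follows that, if $c'$ is a single, all the other wires of one of its constraints are cut. By (4) and (2), the edge of $F_{c'}$ is gone. For an easy puzzle, repeating this argument shows that every short or long wire is cut or fixed. By (3), every vertex then has degree 2.
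\end{proof}

\section{Size of a linear model}\label{sec-linear}

The cubic lower bound is best stated for arbitrary linear programs. Its proof uses one solution grid that can be altered slightly in $\Omega(N^3)$ ways. We need the theorem of Evans \cite{evans} that a partial Latin square with at most $m$ rows, $m$ columns and $m$ symbols extends to a Latin square of any order $n\ge 2m$.

Let $\circ$ be a Latin square of order $n$, regarded as a binary operation. Index the rows of the Sudoku grid by pairs $(a,b)$ and the columns by pairs $(a',b')$, so that the cell $(a,b,a',b')$ lies in block $(a,a')$. Give this cell the symbol
\begin{equation}\label{eq-grid}
(b\circ a',\;a\circ b').
\end{equation}
With the row, the column or the block held fixed, this is a bijection of the two remaining coordinates, so we obtain a solution grid.

Suppose $n\ge4$, and choose a power of two $m$ with $n/4<m\le n/2$. Let $W$ be a vector space over $\mathbb{F}_2$ with $m$ elements. By Evans' theorem, we may choose $\circ$ to contain the addition table of $W$. Let $L_0$ be the resulting solution grid.

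\begin{lemma}\label{lem-grid}
There are sets $I$ of rows, $J$ of columns and $K$ of symbols, all of the same size $r>N/64$, such that no cell of $I\times J$ has a symbol of $K$ in $L_0$, and the following holds. For each $(i,j,k)\in I\times J\times K$, there is a solution grid $L_{ijk}$ such that
\begin{enumerate}
\item in the rows $I$, it differs from $L_0$ precisely at $(i,j)$ and at the cell of row $i$ where $L_0$ has $k$;
\item in the columns $J$, it differs from $L_0$ precisely at $(i,j)$ and at the cell of column $j$ where $L_0$ has $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W_0$ be a subgroup of $W$ of index 2, and let $W_1=W\setminus W_0$. Take $I=J=W_0^2$ and $K=W_1^2$, so that $r=m^2/4$. The symbol $k_0$ in a cell $(i,j)\in I\times J$ lies in $W_0^2$. Write $k-k_0=(u,v)$, with $u,v\in W_1$, and consider the translations of $W^4$ by
\[
(0,0,u,v),\qquad (v,u,0,0),\qquad (0,u,0,v).
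\]
They preserve the row, the column and the block respectively, and each adds $(u,v)$ to the symbol. So the orbit of $(i,j)$ consists of eight cells holding $k_0$ or $k$, and every row, column or block that meets the orbit meets it in both symbols. Exchanging $k_0$ and $k$ on the orbit gives a solution grid $L_{ijk}$. Of the seven nonzero sums of the three vectors, only $(0,0,u,v)$ leaves the row in $I$, and only $(v,u,0,0)$ leaves the column in $J$.
\end{proof}

\begin{theorem}\label{thm-linear}
Let $N\ge16$, and let $Q$ be a polyhedron defined in a real affine space by $M$ affine inequalities $g_h(z)\ge0$. Suppose that each placement $c$ is given a set $F_c$ of indices, and say that $z$ {\em obeys} $c$ if $g_h(z)=0$ for all $h\in F_c$. Assume that
\begin{enumerate}
\item[(a)] for each solution grid $L$, some point of $Q$ obeys precisely the placements of $L$;
\item[(b)] if $c$ is a naked single of a puzzle $P\subseteq L_0$, then every point of $Q$ that obeys the clues of $P$ also obeys $c$.
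\end{enumerate}
Then $M\ge N^3/2^{20}$.
\end{theorem}

\begin{proof}
Order $J$ and $K$ arbitrarily, and order $J\times K$ lexicographically. Let $c_{ij}$ be the placement of $L_0$ in cell $(i,j)$, and let $d_{jk}$ be its placement of $k$ in column $j$. Let $z^{ijk}$ be the point given by (a) for $L_{ijk}$.

Define a puzzle $P_{ijk}\subseteq L_0$ with one clue for each symbol other than that of $c_{ij}$. The symbols $k'\in K$ with $k'\ge k$ are given in column $j$, and the others are given in row $i$. Then $c_{ij}$ is a naked single. Lemma \ref{lem-grid} has two further consequences.
\begin{enumerate}
\item[(i)] If $i'\ne i$ and $(j',k')<(j,k)$, then $L_{i'j'k'}$ solves $P_{ijk}$.
\item[(ii)] The only clue of $P_{ijk}$ missing from $L_{ijk}$ is $d_{jk}$. This is also the only one of the placements $d_{j'k'}$ missing from $L_{ijk}$.
\end{enumerate}

By (b) and Farkas' lemma, there is an identity of affine functions
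\begin{equation}\label{eq-farkas}
-\sum_{h\in F_{c_{ij}}}g_h\;=\;\lambda_0+\sum_{h=1}^M\lambda^{ijk}_h\,g_h,
\end{equation}
where $\lambda_0\ge0$, and where $\lambda^{ijk}_h\ge0$ unless $h\in F(P_{ijk})$. At a point of $Q$ that obeys $P_{ijk}$, the left side is zero and each term on the right is nonnegative, so each term is zero. Such a point exists by (a), and hence $\lambda_0=0$. Together with (i), this gives
\begin{equation}\label{eq-zero}
\lambda^{ijk}_h\,g_h(z^{i'j'k'})=0\qquad\text{whenever } i'\ne i\text{ and }(j',k')<(j,k).
\end{equation}

For each $(j,k)$, define
\begin{align*}
X_{jk}&=\{h:\lambda^{ijk}_h\,g_h(z^{i'jk})\ne0\text{ for some }i\ne i'\},\\
Y_{jk}&=\{h:\lambda^{ijk}_h\,g_h(z^{ijk})<0\text{ for some }i\}.
\end{align*}
We show that these sets are large and hardly overlap. Consider the $I\times I$ matrix with entries
\[
D(i,i')=\sum_{h\in X_{jk}\cup Y_{jk}}\lambda^{ijk}_h\,g_h(z^{i'jk}).
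\]
If $i\ne i'$, this sum includes every nonzero term on the right of (\ref{eq-farkas}) at $z^{i'jk}$. That point obeys $c_{ij}$, so $D(i,i')=0$. If $i=i'$, the sum includes every negative term. The point $z^{ijk}$ does not obey $c_{ij}$, so $D(i,i)<0$. Thus $D$ has rank $r$. Each index $h$ contributes a matrix of rank at most 1, and therefore
\[
|X_{jk}|+|Y_{jk}|\ge r.
\]

Suppose that $h$ lies in three of the sets $X_{jk}$, for $(j_1,k_1)<(j_2,k_2)<(j_3,k_3)$, with witnesses $i_a\ne i'_a$ for $a=1,2,3$. For $a<b$, both $\lambda_h^{i_bj_bk_b}$ and $g_h(z^{i'_aj_ak_a})$ are nonzero, so (\ref{eq-zero}) gives $i'_a=i_b$. Then $i_2=i'_1=i_3=i'_2$, a contradiction. Hence $h$ lies in at most two of the sets $X_{jk}$.

Now suppose that $h\in Y_{jk}$, with witness $i$. Then $h\in F(P_{ijk})$, while $g_h(z^{ijk})>0$ shows that $h\notin F(L_{ijk})$. By (ii), $h$ lies in $F_{d_{jk}}$ and in no other $F_{d_{j'k'}}$. Hence $h$ lies in at most one of the sets $Y_{jk}$.

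Summing over the $r^2$ pairs $(j,k)$ gives $3M\ge r^3>N^3/2^{18}$.
\end{proof}

Theorem \ref{thm-linear} is not specific to HCP. For example, take a correct encoding of Sudoku in conjunctive normal form, in which each clue sets some literals. Unit propagation is valid for the usual linear relaxation of the clauses. So if it sets the literals of every naked single of every solvable puzzle, the number of variables plus the number of clauses is $\Omega(N^3)$, whatever auxiliary variables are used.

\section{Size of the ``blank'' instance}\label{sec-blank}

The subtour relaxation has exponentially many inequalities, so a direct application of Theorem \ref{thm-linear} says little about the size of the graph. However, all the puzzles in (b) have a common solution, and their graphs have a common Hamiltonian cycle. Only the inequalities that are tight at this cycle matter.

\begin{theorem}\label{thm-cubic}
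If an encoding is such that Rules A and B find every naked single of every solvable puzzle, then it has $\Omega(N^3)$ edges. If it is such that the subtour relaxation finds every naked single of every solvable puzzle, then it has $\Omega(N^3/\log N)$ edges.
\end{theorem}

\begin{proof}
Fix a Hamiltonian cycle $C$ of $G_{L_0}$. It lies in $G_P$ for every $P\subseteq L_0$. We identify each edge $e$ with the inequality $x_e\ge0$, so that the two meanings of $F_c$ agree. Each polyhedron below contains, or projects onto a set that contains, the incidence vectors of all Hamiltonian cycles of $G$. Condition (a) therefore follows from $(\ast)$.

For the first claim, start from the degree relaxation of $G$. For each edge $uv$ outside $C$, add (\ref{eq-subtour}) for the vertex sets of the two paths of $C$ from $u$ to $v$. This gives at most $4|E|$ inequalities. When Rule B is applied in reducing $G_P$, with $P\subseteq L_0$, its path must be part of $C$, so the inequality that justifies the removal is present. By induction, every edge removed by the two rules has value 0 at each point that obeys $P$. Thus (b) holds, and $4|E|\ge N^3/2^{20}$.

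For the second claim, number the vertices $1,\dots,\nu$ along $C$. The inequality (\ref{eq-subtour}) is tight at $C$ only if $S$ is the vertex set of a path of $C$. Given the degree equations, $S$ and its complement yield equivalent inequalities. Let $Q_C$ be the degree relaxation together with
\begin{equation}\label{eq-interval}
p+x(E([p,q]))\le q\qquad\text{for }1\le p\le q<\nu.
\end{equation}
If $x\in Q_C$ obeys $P\subseteq L_0$, then $(1-\varepsilon)\mathbf{1}_C+\varepsilon x$ is feasible for the subtour relaxation of $G_P$ when $\varepsilon>0$ is small. So $Q_C$ satisfies (b).

It remains to write $Q_C$ as the projection of a polyhedron with few inequalities. We use a sweep like that in Karger's minimum cut algorithm \cite{karger}. For a dyadic interval $B\subseteq[1,\nu-1]$, let $E_{B,q}$ be the set of edges $uv$ with $u\in B$ and $u<v\le q$, and put
\[
\mu(B,q)=\max_{p\in B}\Bigl(p+x\bigl(\{uv\in E_{B,q}:u\ge p\}\bigr)\Bigr).
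\]
This is affine in $x$ if $|B|=1$. If $B$ has left half $B_1$ and right half $B_2$, then
\[
\mu(B,q)=\max\bigl\{\mu(B_1,q)+x(E_{B_2,q}),\;\mu(B_2,q)\bigr\}.
\]
Introduce one variable $\mu(B,q)$ for each distinct pair $(B,E_{B,q})$, and require it to be at least each of the one or two expressions that define it. As $q$ varies, the number of distinct sets $E_{B,q}$ is at most one more than the number of edges with smaller end in $B$. So there are at most $\nu+|E|$ variables for each length of $B$.

For each $q$, partition $[1,q]$ into $O(\log\nu)$ dyadic intervals $B$, and for each of them require
\[
\mu(B,q)+x(E([1+\max B,\,q]))\le q.
\]
Each new variable is at least the corresponding maximum, and all can be set equal to those maxima. So these requirements can be met precisely when (\ref{eq-interval}) holds. Since $\nu\le|E|$, we have used $O(|E|\log|E|)$ inequalities in all, and Theorem \ref{thm-linear} gives the result.
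\end{proof}

For graphs of bounded average degree, such as those in \cite{hay} and Section \ref{sec-conv}, the same bounds apply to the number of vertices.

\section{Reducing the graph by degree arguments alone}\label{sec-degree}

Finally, we show that Rule B cannot be dropped. The idea is that singles can evaluate any monotone circuit, whereas degree arguments amount only to reachability in a directed graph. Here a {\em monotone circuit} has AND and OR gates with two inputs each, and its size counts both inputs and gates.

The next lemma glues gadgets together in the spirit of Holyer \cite{holyer} and Colbourn \cite{colbourn}, and places a Latin square in a Sudoku grid as in \cite{yato}.

\begin{lemma}\label{lem-circuit}
There is a constant $\kappa$ with the following property. Let a monotone circuit of size $s$ compute $f(\xi_1,\dots,\xi_p)$, and let $n\ge\kappa s$. Then there is a solution grid $L$ with $N=n^2$ symbols, and there are subsets $B_0,\dots,B_p\subseteq L$, such that the puzzle
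\[
P(\xi)=B_0\cup\bigcup_{\xi_i=1}B_i
\]
is easy if $f(\xi)=1$, and has a solution other than $L$ if $f(\xi)=0$.
\end{lemma}

\begin{proof}
We may assume that the two inputs of each gate are distinct. Take a {\em fact} for each input and each gate, and one further fact $\top$. Write an AND gate $w$ with inputs $u,v$ as the {\em implication} $u,v\Rightarrow w$. Write an OR gate as $u,\top\Rightarrow w$ and $v,\top\Rightarrow w$. If $o$ is the output, add $o,\top\Rightarrow w$ for every fact $w\ne o,\top$. Each implication involves three distinct facts. The {\em given} facts are $\top$ and the inputs with value 1. If $f(\xi)=1$, every fact can be derived from the given ones. If $f(\xi)=0$, then $o$ cannot be derived.

\medskip\noindent{\em The gadgets.}
We work with triples (row, column, symbol). Each triple contains three {\em pairs}, and a set of triples is a partial Latin square exactly when no pair is repeated. Each gadget below has its own rows, columns and symbols. It has several {\em states}, all of which contain the same pairs.

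\begin{itemize}
\item A fact that occurs in $d$ implications has rows $0,1$, and has columns and symbols in $\mathbb{Z}_{2d+2}$. Its initial state consists of all triples $(i,t,i+t)$. Its {\em switched} state is obtained by exchanging the two rows. Each of the $d$ implications is allotted a different even $t$. If the fact is its conclusion, we call $(0,t,t)$ an {\em entrance}. If the fact is one of its premises, we call $(0,t,t+1)$ an {\em exit}.
\item An implication has rows, columns and symbols in $\mathbb{Z}_4$, and its initial state is
\[
\begin{array}{c|cccc}
 &0&1&2&3\\\hline
0&0&1&2&3\\
1&1&2&\mathbf{3}&0\\
2&2&3& & \\
3&3&\mathbf{0}& &
\end{array}
\]
Its first and second entrances, shown in bold, are $(1,2,3)$ and $(3,1,0)$. Its exit is $(0,0,1)$. It has two other states. Exchanging rows 0 and 1 gives a state that contains the exit and the second entrance. Exchanging columns 0 and 1 gives a state that contains the exit and the first entrance.
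\end{itemize}

For each implication $u,v\Rightarrow w$, identify its entrances with the corresponding exits of $u$ and $v$, and its exit with the corresponding entrance of $w$. Two triples are identified by identifying their rows, their columns and their symbols. We call the result a {\em link}.

No two rows, columns or symbols of the same gadget become identified. Two facts share nothing, and two implications share only rows. Two linked gadgets share only the row, column and symbol of their link. Hence the three pairs of a link belong to exactly two gadgets, and every other pair belongs to just one. Pairs of the latter kind are {\em private}.

Choose a state for each gadget so that every link is present in at least one of its two gadgets. Take the union with multiplicities, and delete one copy of each link. Every pair now occurs exactly once, so we have a partial Latin square whose set of pairs does not depend on the chosen states. Let $U$ be the one obtained from the initial states. It is the union of the {\em bodies} of the gadgets, where a body is an initial state without its entrances. By inspection, the three pairs of an exit occur in the body of the same gadget.

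\medskip\noindent{\em The puzzle.}
There are $O(s)$ rows, columns and symbols, so Evans' theorem extends $U$ to a Latin square $\circ$ of order $n$. Let $L$ be the grid (\ref{eq-grid}). For fixed $a$ and $b'$, the cells $(a,b,a',b')$ form a copy of this Latin square, whose columns each lie in a block of their own. Replacing the copy by any other Latin square on the same symbols gives another solution grid.

Let $B_0$ consist of everything in $L$ outside the copy of $U$, together with the body of $\top$. Let $B_i$ be the body of the $i$th input. When only cells of the copy are blank, a placement is open precisely when it is a triple of the copy whose three pairs all occur in unfilled triples. It is a single if one of these pairs lies in no other open triple.

\medskip\noindent{\em The case $f(\xi)=0$.}
Switch every fact that cannot be derived. An implication with a switched conclusion has a switched premise. Choose such a premise, and put the implication in the state that contains its exit and lacks only the entrance for that premise. Leave all other gadgets in their initial states. Every link is then present in at least one of its gadgets. The resulting partial Latin square has the same pairs as $U$ and contains the bodies of the given facts, but it differs from $U$ in row 1 of $o$. It therefore gives a second solution of $P(\xi)$.

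\medskip\noindent{\em The case $f(\xi)=1$.}
We first check that the three pairs of an open triple belong to a common gadget. Let $g$ be a gadget containing its column--symbol pair. Suppose that the row also belongs to $g$. If either of the other two pairs belongs to a different gadget, then that gadget shares both members of the pair with $g$. So it is a pair of their link, and it belongs to $g$ as well.

Suppose instead that the row does not belong to $g$. Then the other two pairs lie in gadgets $g'$ and $g''$, which are linked to $g$ through the column and the symbol respectively. If $g$ is a fact, then $g'=g''$, because column $t$ is paired only with the symbols $t$ and $t+1$, and different links have different even values of $t$. If $g$ is an implication, then again $g'=g''$, because distinct facts share no row. So the column--symbol pair is a pair of the link, and all three pairs belong to $g'$.

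It follows that a private pair can be tested for a single within its own gadget. Call an entrance {\em closed} once its three pairs no longer occur in unfilled triples. This happens when the body of the gadget at the other side of the link has been filled.

Suppose that a fact has a closed entrance $(0,t,t)$. Then the cell $(1,t)$ admits only $t+1$. Once it is filled, the cell $(1,t+1)$ admits only $t+2$, and so on around row 1. All these cells are private pairs. After that, each triple $(0,t',t')$ of the body is the only open triple containing the private pair formed by column $t'$ and symbol $t'$. So singles fill the whole body.

Suppose that an implication has both entrances closed. Then the private cells
\[
(0,2),\ (3,0),\ (1,3),\ (0,3),\ (2,0),\ (2,1),\ (0,1),\ (1,1),\ (1,0)
\]
are naked singles in this order. The remaining triple $(0,0,0)$ is then the only open triple containing the private pair formed by row 0 and symbol 0. Again, singles fill the whole body.

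Following a derivation of all the facts, we fill the body of every fact and then of every remaining implication. Hence $P(\xi)$ is easy.
\end{proof}

We use the following theorem of Raz and McKenzie \cite{rm}. There is a constant $\varepsilon>0$ such that, for all large $s$, some function has a monotone circuit of size at most $s$ but no monotone circuit of depth less than $s^{\varepsilon}$.

\begin{theorem}\label{thm-exp}
There is a constant $\delta>0$ such that the following holds for all large squares $N$. If an encoding is such that Rule A, or the degree relaxation, solves every easy puzzle, then it has at least $2^{N^\delta}$ vertices.
\end{theorem}

\begin{proof}
It suffices to consider the degree relaxation. Let $f$ be the function of Raz and McKenzie for $s=\lfloor n/\kappa\rfloor$, and take $L$ and $P(\xi)$ from Lemma \ref{lem-circuit}. If $f(\xi)=1$, the relaxation of $G_{P(\xi)}$ leaves no edge of $F(L)$. If $f(\xi)=0$, it leaves one, since by $(\ast)$ a Hamiltonian cycle for the second solution uses such an edge.

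Fix a Hamiltonian cycle $C$ of $G_L$. Define a directed graph $\Gamma(\xi)$ with two vertices $v^0,v^1$ for each $v\in V$, and with the following arcs:
\begin{itemize}
\item $(u^1,v^0)$ and $(v^1,u^0)$ for each edge $uv$ of $C$;
\item $(u^0,v^1)$ and $(v^0,u^1)$ for each other edge $uv$ of $G_{P(\xi)}$.
\end{itemize}

Let $x$ be feasible for the degree relaxation. Give the arcs of an edge $e$ weight $1-x_e$ if $e\in C$, and weight $x_e$ otherwise. By the degree equations this is a circulation, so every arc of positive weight lies on a directed cycle. Conversely, a directed cycle alternates between the two kinds of arcs. Start from $\mathbf{1}_C$, subtract a small amount from the edge of each of its arcs of the first kind, and add the same amount to the edge of each of its arcs of the second kind. The result is feasible. Hence an edge outside $C$ is left by the relaxation precisely when one of its arcs lies on a directed cycle.

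Since $F(L)$ is disjoint from $C$, it follows that $f(\xi)=0$ if and only if some directed cycle of $\Gamma(\xi)$ contains an arc arising from $F(L)$.

The presence of each arc is either constant or a conjunction of some of the negated inputs $\neg\xi_i$. Reachability can be computed from the arcs by repeated Boolean squaring, in monotone depth $O(\log^2|V|)$. So $\neg f$ has a monotone circuit of depth $O(\log s+\log^2|V|)$ in the negated inputs. Exchanging AND and OR gives a monotone circuit for $f$ of the same depth. Therefore $\log^2|V|=\Omega(n^{\varepsilon})$, and any positive $\delta<\varepsilon/4$ will do.
\end{proof}

In particular, no redesign of the blank graph within polynomial size allows the heuristic of \cite{hay} to solve all easy puzzles, while with Rule B a graph of cubic size is enough.

Two questions are left open. We do not know whether the factor $\log N$ in Theorem \ref{thm-cubic} can be removed. Also, that theorem asks for naked singles to be found in all solvable puzzles, including those with several solutions. We do not know whether a cubic bound holds if, as in Theorem \ref{thm-exp}, one asks only that easy puzzles be solved.

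\begin{thebibliography}{99}

\bibitem{bknw} C. Bessiere, G. Katsirelos, N. Narodytska and T. Walsh. Circuit complexity and decompositions of global constraints. In {\em Proceedings of IJCAI}, 2009. arXiv:0905.3757.

\bibitem{colbourn} C. J. Colbourn. The complexity of completing partial Latin squares. {\em Discrete Applied Mathematics}, 8:25--30, 1984.

\bibitem{ejov} V. Ejov, M. Haythorpe and S. Rossomakhine. A linear-size conversion of HCP to 3HCP. {\em Australasian Journal of Combinatorics}, 62:45--58, 2015.

\bibitem{evans} T. Evans. Embedding incomplete Latin squares. {\em American Mathematical Monthly}, 67:958--961, 1960.

\bibitem{filar} J. A. Filar, M. Haythorpe and R. Taylor. Linearly-growing reductions of Karp's 21 NP-complete problems. arXiv:1902.10349.

\bibitem{gjt} M. R. Garey, D. S. Johnson and R. E. Tarjan. The planar Hamiltonian circuit problem is NP-complete. {\em SIAM Journal on Computing}, 5:704--714, 1976.

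\bibitem{hay} M. Haythorpe. Reducing the generalised Sudoku problem to the Hamiltonian cycle problem. arXiv:1603.03019, 2016.

\bibitem{holyer} I. Holyer. The NP-completeness of some edge-partition problems. {\em SIAM Journal on Computing}, 10:713--717, 1981.

\bibitem{karger} D. R. Karger. Minimum cuts in near-linear time. {\em Journal of the ACM}, 47:46--76, 2000.

\bibitem{mg} K. Mehlhorn and Z. Galil. Monotone switching circuits and Boolean matrix product. {\em Computing}, 16:99--111, 1976.

\bibitem{op} M. de Oliveira Oliveira and P. Pudl\'ak. Representations of monotone Boolean functions by linear programs. {\em ACM Transactions on Computation Theory}, 11(4), 2019.

\bibitem{paterson} M. S. Paterson. Complexity of monotone networks for Boolean matrix product. {\em Theoretical Computer Science}, 1:13--20, 1975.

\bibitem{pratt} V. R. Pratt. The power of negative thinking in multiplying Boolean matrices. {\em SIAM Journal on Computing}, 4:326--330, 1975.

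\bibitem{rm} R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. {\em Combinatorica}, 19:403--435, 1999.

\bibitem{rubin} F. Rubin. A search procedure for Hamilton paths and circuits. {\em Journal of the ACM}, 21:576--580, 1974.

\bibitem{yan} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. {\em Journal of Computer and System Sciences}, 43:441--466, 1991.

\bibitem{yato} T. Yato and T. Seta. Complexity and completeness of finding another solution and its application to puzzles. {\em IEICE Transactions on Fundamentals}, E86-A:1052--1060, 2003.

\end{thebibliography}

\end{document}
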